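\documentclass[10pt, journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}
\title{Spreading Out the Suspects: A Kneser--Poulsen Theorem for Rumor Source Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does the culprit behind a rumor become easier to find when the suspects are moved farther apart? We study this question for the susceptible-infected (SI) model on a regular tree with node degree $\delta$, where the maximum {\it a posteriori} (MAP) estimator sees $n$ infected nodes and names $m$ out of $k$ suspects. One placement of the suspects is an {\it expansion} of another if none of its pairwise distances is smaller. An affirmative answer was known for two equally likely suspects. Our results hold for every prior and all $k$, $m$ and $n$. First, two elementary ways of bringing suspects together, {\it folds} and {\it slides}, never increase the detection probability. Second, if no node has suspects in all of its $\delta$ branches, or if $k\leq\delta$, then no expansion decreases the detection probability, and expansions are the only changes with this property for all priors and all $n$. Third, no condition on the placement is needed if the node degree also grows by at least one. Fourth, the same comparisons hold for multiple snapshots and for mutual information, although they do not come from a data processing inequality. The proofs combine Bj\"orner's $q$-analogue of the FKG inequality with a factorization of distance-reducing maps between trees. For equal degrees and unrestricted placements, the question remains open.
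\end{abstract}

\section{Introduction}

An investigator who traces a rumor often holds a list of suspects, and the chance of success depends on where they sit in the network. Two neighbors produce similar infection patterns, while two distant nodes do not. Dong, Zhang and Tan \cite{DZT} introduced this problem for the susceptible-infected (SI) model on regular trees, and gave two pieces of evidence that clustering protects the culprit. For two equally likely suspects, the detection probability increases with their distance. For $k$ equally likely suspects at distinct nodes, it is smallest when they form a connected set.

These results do not compare two disconnected placements of three or more suspects. In this paper we ask whether pairwise distances suffice for such a comparison. {\it If the suspects are rearranged so that no two of them get closer, can the detection probability go down?}

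The question is more delicate than it looks. Moving two suspects apart can hurt a third, who then faces two rivals that beat it on different snapshots. Section IV gives an expansion after which one suspect is caught less often, and after which it is strictly harder to decide whether that suspect is guilty. Hence one can neither analyze the MAP estimator one suspect at a time, nor simulate the snapshots of one placement from those of the other.

\subsection{Related Works}

Shah and Zaman \cite{SZ11,SZ16} showed that the likelihood of a source on a regular tree is proportional to its rumor centrality, and found the limiting detection probability when every node is a candidate. Later works treat multiple snapshots \cite{WDZT} and confidence sets for the source \cite{KL,CX,ABFKLT}. The closest results to ours are Theorems 4-iv and 5-iv of \cite{DZT}, described above, and Corollary 11 of \cite{DZT}, which gives monotonicity in $n$ and $\delta$ for connected suspects with a uniform prior. We know of no earlier comparison of general placements by their distances.

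Our question is modeled on the conjecture of Kneser \cite{Kneser} and Poulsen \cite{Poulsen}, that the volume of a union of Euclidean balls does not decrease when the centers are moved apart. Csik\'os \cite{Csikos} proved it for continuous expansions, and Bezdek and Connelly \cite{BC} proved it in the plane by moving the centers through a space of higher dimension. In dimension $D\geq3$ it is known in special cases, such as for $D+5$ balls \cite{ABPR}. For observations in Gaussian noise, comparisons by distances go back to Slepian \cite{Slepian}. Recent ones are due to Mourtada \cite{Mourtada}, for the integral of the maximal likelihood, and to Aishwarya and Li \cite{AL}, for entropy and mutual information. Their proofs rely on the Gaussian structure, which the SI model lacks.

We borrow two tools. The first is Bj\"orner's $q$-FKG inequality \cite{Bjorner}, with a weight whose log-supermodularity is a case of a lemma of Fishburn \cite{Fishburn}; these two were already combined in \cite[Section 5]{Bjorner}. The second is Stallings' idea of factoring a map of graphs into folds \cite{Stallings}. The principle that paths sharing fewer edges give more independent chances also underlies the domination results of Pemantle and Peres \cite{PP}.

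\subsection{Our Contributions}

We allow an arbitrary prior, and let the estimator name any fixed number of suspects. All comparisons are exact for each finite $n$.

1) We introduce folds and slides, which carry all suspects in one branch of the tree toward the others. We prove that neither move can increase the detection probability (Theorem 2).

2) We prove that expanding a placement never decreases the detection probability, provided that the placement {\it surrounds} no node, i.e., that no node has suspects in all $\delta$ of its branches. There is no restriction on $k$ or on the expanded placement. The same holds for all placements of at most $\delta$ suspects. In these cases, pairwise distances decide exactly when one placement is better than another for every prior and every $n$ (Theorem 3).

3) For placements with surrounded nodes, the comparison still holds if the expanded placement lives on a tree of larger degree. For $\delta\geq4$, it also holds on the same tree if each distance grows by at least the number of surrounded nodes along it (Theorem 4).

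4) We extend the comparisons to prior-free guarantees, multiple snapshots and mutual information (Corollary 5).

\subsection{Organization}

Section II sets up the model and writes the likelihoods in suitable coordinates. Section III states and proves the comparison theorems. Section IV works out small examples, including one that our moves do not reach, and Section V concludes. Three lemmas are proved in the Appendix.

\section{Spreading Model and List Estimator}

This section defines the model and the estimator. The main symbols are collected in Table I.

\begin{table}[ht]
\centering
\caption{Main Symbols}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\ \hline
$T$, $d$ & infinite tree with node degree $\delta$, and its distance\\ \hline
$T(u,v)$ & branch at $u$ that contains its neighbor $v$\\ \hline
$G$ & snapshot of $n$ infected nodes\\ \hline
$x$, $y$ & placements of $k$ suspects\\ \hline
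$\pi$ & prior over the suspects\\ \hline
$h_m(p)$ & sum of the $m$ largest coordinates of $p$\\ \hline
$\PP_m(x)$ & detection probability with a list of $m$ suspects\\ \hline
$\FF_r$, $w$ & forests on $r$ branches, and their weight\\ \hline
\end{tabular}
\end{table}

\subsection{Spreading Model and Placements}

Let $T$ be the infinite regular tree with node degree $\delta\geq2$. For adjacent nodes $u$ and $v$, the {\it branch} $T(u,v)$ consists of the nodes closer to $v$ than to $u$, and is rooted at $v$. Every isomorphism between finite subtrees of $T$ extends to an automorphism of $T$.

In the SI model, a rumor starts at a node $s$ and crosses edges after independent exponential delays of rate one. When $j$ nodes are infected, the next one is therefore uniform among their $\delta+(j-1)(\delta-2)$ uninfected neighbors. The snapshot $G$ is the set of the first $n$ infected nodes. The rumor centrality formula of \cite{SZ11} gives
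\begin{equation}\label{eq:lik}
\PP(G|s)=\kappa\prod_{u\in G\setminus\{s\}}\frac{1}{|T_u^s|}\qquad (s\in G),
\end{equation}
where $T_u^s$ is the subtree of $G$ below $u$ when $G$ is rooted at $s$, and $\kappa>0$ depends only on $\delta$ and $n$. For $s\notin G$ the likelihood is zero.

A {\it placement} is a tuple $x=(x_1,\ldots,x_k)$ of nodes, where suspect $i$ sits at $x_i$. Repetitions are allowed. The {\it hull} of $x$ is the smallest subtree containing all the $x_i$. We say that $x$ {\it surrounds} a node if each of the $\delta$ branches at that node contains a suspect, or equivalently if the node has degree $\delta$ in the hull. We call $x$ an {\it expansion} of $y$, and write $x\succeq y$, if
\[
d(x_i,x_j)\geq d(y_i,y_j)\qquad\text{for all }i,j.
\]

\subsection{The MAP List Estimator}

The culprit is suspect $i$ with prior probability $\pi_i$. The estimator knows $x$ and $\pi$, sees $G$, and names $m$ suspects, where $1\leq m\leq k$. The best choice is the $m$ largest coordinates of the {\it score vector}
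\[
p^x(G)=\big(\pi_i\,\PP(G|x_i)\big)_{1\leq i\leq k}.
\]
Let $h_m(p)$ be the sum of the $m$ largest coordinates of $p\in\mathbb{R}_+^k$. The MAP list contains the culprit with probability
\begin{equation}\label{eq:Pm}
\PP_m(x)=\sum_G h_m\big(p^x(G)\big).
\end{equation}
For distinct nodes, a uniform prior and $m=1$, this is the correct detection probability $\mathbf{P_c}(n)$ of \cite{DZT}. The sum has finitely many nonzero terms, and is unchanged if an automorphism is applied to all of $x$. The function $h_m$ is positively homogeneous and subadditive.

\subsection{Likelihoods in Branch Coordinates}

Every branch is a copy of the rooted tree $\BB$ in which each node has $\delta-1$ children. Consider the disjoint union of $r$ copies of $\BB$. Let $\FF_r$ be the family of its finite subsets that contain the parent of each of their non-root nodes. We call these sets {\it forests}; the empty set is one of them. They form a distributive lattice under union and intersection, with rank $|F|$. The words {\it increasing} and {\it decreasing} are meant weakly, with respect to inclusion.

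Let $F_u$ be the set of descendants of $u$ in $F$, counting $u$ as its own descendant, and put
\[
w(F)=\prod_{u\in F}\frac{1}{|F_u|}.
\]
The weight is multiplicative over branches, and we write $w(A,F)$ for $w(A)w(F)$, and so on.

\begin{proposition}
i) Fix a center $o$, and identify its $\delta$ branches with copies of $\BB$. The snapshots $G$ containing $o$ correspond to the forests $F\in\FF_\delta$ with $|F|=n-1$, and
\begin{equation}\label{eq:L}
\PP(G|s)=\kappa\,w(F)L_s(F),\qquad L_s(F)=\prod_{u\in(o,s]}\frac{|F_u|}{n-|F_u|},
\end{equation}
where $(o,s]$ is the path from $o$ to $s$ without $o$. We have $L_o=1$. For $s\neq o$, the function $L_s$ depends only on the part of $F$ in the branch of $s$, and is increasing on forests with at most $n-1$ nodes.\\
ii) Attaching a common root to $F\in\FF_{\delta-1}$ gives a nonempty member of $\FF_1$ with weight $w(F)/(|F|+1)$. Each nonempty member of $\FF_1$ arises exactly once in this way.\\
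iii) For $F,F'\in\FF_r$, we have $w(F)w(F')\leq w(F\cup F')\,w(F\cap F')$.
\end{proposition}

\begin{proof}[Proof of Proposition 1]
For $s=o$, \eqref{eq:L} is \eqref{eq:lik}. Moving the source from a node to its child $u\in F$ replaces the factor $1/|F_u|$ in \eqref{eq:lik} by $1/(n-|F_u|)$, and keeps the other factors. If $s\notin G$, both sides of \eqref{eq:L} vanish. Each factor of $L_s$ is nonnegative and increasing. This proves i), and ii) follows from the definition of $w$.

For iii), compare the factors node by node. If $u\in F\cap F'$, then $|F_u\cup F'_u|\,|F_u\cap F'_u|\leq|F_u|\,|F'_u|$. If $u$ lies in only one of the two forests, then the other contains no descendant of $u$, and $u$ contributes the same factor to both sides.
\end{proof}

\section{Comparing Placements on Regular Trees: Analytical Results}

We first state the results, then prepare two inequalities for forests, and then give the proofs. Unless stated otherwise, each inequality is asserted for every $n$, every $m$ and every prior $\pi$.

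\subsection{Main Results}

(1) The case of a single move

Take adjacent nodes $u,v$ and an automorphism $\sigma$ of $T$. Move each suspect in $T(u,v)$ from $x_i$ to $\sigma(x_i)$, and leave the other suspects in place. We call this move
\begin{itemize}
\item a {\it fold} if $\sigma(u)=u$ and $\sigma(v)\neq v$;
\item a {\it slide} if $\sigma(v)=u$.
\end{itemize}
A fold lays one branch over another. A slide removes the edge $uv$ and lays the remaining branches at $v$ over branches at $u$. Neither move increases any distance between suspects.

\begin{theorem}
If $x'$ is obtained from an arbitrary placement $x$ by a fold or a slide, then $\PP_m(x)\geq\PP_m(x')$.
\end{theorem}

\emph{Remark 1:} The branches that receive the moved suspects may already be occupied, and the two groups may interleave in any way.

(2) The case of a general expansion

\begin{theorem}
Let $x$ and $y$ be placements of $k$ suspects on $T$.\\
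i) Suppose that $x\succeq y$ and that at least one of the following holds:
\begin{itemize}
\item[(a)] $y$ surrounds no node;
\item[(b)] $k\leq\delta$;
\item[(c)] there are nodes $o,o'$ with $d(o,x_i)=d(o',y_i)$ for all $i$.
\end{itemize}
Then finitely many folds and slides, followed by an automorphism, turn $x$ into $y$. Consequently,
\[
\PP_m(x)\geq\PP_m(y).
\]
ii) Conversely, if $\PP_1(x)\geq\PP_1(y)$ for every $n$ and every prior, then $x\succeq y$.
\end{theorem}

\emph{Remark 2:} The case $k=2$, $m=1$ with a uniform prior is \cite[Theorem 4-iv]{DZT}. Suppose that the suspects are questioned in order of decreasing score. Since $m$ is arbitrary, part i) says that the number questioned until the culprit is reached is stochastically smaller for $x$ than for $y$. The inequalities also pass to the limit $n\to\infty$, which exists because a later snapshot can be simulated from an earlier one.

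(3) The case of surrounded nodes

\begin{theorem}
Let $y$ be an arbitrary placement on $T$.\\
i) Let $x\succeq y$ be a placement on the regular tree with node degree $\delta'>\delta$, observed with $n'\leq n$ infected nodes. Then $\PP_m(x)\geq\PP_m(y)$, where the left side is computed with $\delta',n'$ and the right side with $\delta,n$.\\
ii) Let $\delta\geq4$, and let $\nu_{ij}$ be the number of nodes surrounded by $y$ on the path from $y_i$ to $y_j$, endpoints included. If $x$ is a placement on $T$ with $d(x_i,x_j)\geq d(y_i,y_j)+\nu_{ij}$ for all $i\neq j$, then $\PP_m(x)\geq\PP_m(y)$.
\end{theorem}

\emph{Remark 3:} With equal distances, part i) extends the monotonicity in $\delta$ of \cite[Corollary 11]{DZT} to all finite suspect sets and all priors. The extra branch provides room to move, as the extra dimensions do in \cite{BC}. Here one extra branch suffices for every $\delta$ and $k$.

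(4) Other measures of detectability

\begin{corollary}
Let $x$ and $y$ satisfy the hypotheses of Theorem 3-i, 4-i or 4-ii. Then:\\
i) For every list estimator for $y$, there is a randomized estimator for $x$ with the same list size that does at least as well conditionally on each possible culprit.\\
ii) The comparison of detection probabilities persists for any fixed number of independent snapshots from the same culprit.\\
iii) The mutual information between the culprit and the snapshot is at least as large for $x$ as for $y$.
\end{corollary}

\subsection{Two Inequalities for Forests}

(1) Aligning two groups of suspects

We use the following theorem of Bj\"orner \cite[Theorem 2.1]{Bjorner}. Let $\mathcal{L}$ be a finite distributive lattice with rank function $\rho$. Let $\mu\geq0$ satisfy $\mu(a)\mu(b)\leq\mu(a\vee b)\mu(a\wedge b)$, and let $g_1,g_2\geq0$ be increasing on $\mathcal{L}$. Then, for every $N$,
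\begin{equation}\label{eq:qFKG}
\sum_{\rho(a)+\rho(b)=N}\mu(a)\mu(b)g_1(a)g_2(b)\ \leq\sum_{\rho(a)+\rho(b)=N}\mu(a)\mu(b)g_1(a)g_2(a).
\end{equation}
Unlike the ordinary FKG inequality, \eqref{eq:qFKG} allows the total rank to be fixed, as the size of a snapshot is. It yields the following lemma, proved in Appendix A.

\begin{lemma}
Let $J\subseteq\{1,\ldots,k\}$. Let $\Phi$ and $\Psi$ be coordinatewise increasing maps from $\{F\in\FF_r:|F|\leq N\}$ to $\mathbb{R}_+^k$, such that $\Phi_i=0$ for $i\in J$ and $\Psi_i=0$ for $i\notin J$. Then
\[
\sum_{|F|+|F'|=N}w(F,F')\,h_m\big(\Phi(F)+\Psi(F')\big)\ \geq\sum_{|F|+|F'|=N}w(F,F')\,h_m\big(\Phi(F)+\Psi(F)\big).
\]
\end{lemma}

(2) Removing an edge

The second lemma expresses that a branch hanging one edge farther from the source is less infected. It is proved in Appendix B.

\begin{lemma}
Let $j\geq1$, and let $\chi$ be decreasing on $\{B\in\FF_1:|B|\leq j\}$. With $F'$ ranging over $\FF_{\delta-2}$,
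\[
\frac1j\sum_{|F'|+|B|=j-1}w(F',B)\chi(B)\ \geq\ \sum_{|B|=j}w(B)\chi(B).
\]
\end{lemma}

\subsection{Proof of Theorem 2: Folds and Slides}

Let $J$ be the set of moved suspects. We distinguish three kinds of moves, and assign a {\it core} to each of $x$ and $x'$:
\begin{itemize}
\item for a fold, both cores are $\{u\}$;
\item for a slide with $\sigma(u)=v$, both cores are $\{u,v\}$;
\item for a slide with $\sigma(u)\neq v$, the core of $x$ is $\{u,v\}$ and that of $x'$ is $\{u\}$.
\end{itemize}

A snapshot that misses the core lies in one branch off the core, and only suspects in that branch can have a positive score. The move carries each branch off the core of $x$, with its suspects, onto a branch off the core of $x'$, either by the identity or by $\sigma$. Suspects in the core stay in the core. Where two branches are carried onto the same one, the score vectors of corresponding snapshots are added. By the subadditivity of $h_m$, the snapshots that miss the core thus contribute at least as much to \eqref{eq:Pm} for $x$ as for $x'$.

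It remains to compare the snapshots that meet the core. We omit the common factor $\kappa$.

(1) Folds

\begin{proof}[Proof of Theorem 2 for a fold]
Use $u$ as the center, with coordinates in which $\sigma:T(u,v)\to T(u,\sigma(v))$ is the identity of $\BB$. Let $F$ and $F'$ be the infected parts of $T(u,\sigma(v))$ and $T(u,v)$. Fix the infected part $F_0$ of the other branches, so that $|F|+|F'|=N:=n-1-|F_0|$.

By Proposition 1-i, the score vector of $x$ is
\[
w(F_0,F,F')\big(\Phi(F)+\Psi(F')\big),
\]
where $\Phi_i=\pi_iL_{x_i}$ for $i\notin J$, $\Psi_i=\pi_iL_{x_i}$ for $i\in J$, and the remaining coordinates are zero. Both maps are increasing; suspects outside the two branches give constant coordinates of $\Phi$. The score vector of $x'$ is the same expression with $\Psi(F)$ in place of $\Psi(F')$. Apply Lemma 6 and sum over $F_0$.
\end{proof}

(2) Slides with $\sigma(u)=v$

\begin{proof}[Proof of Theorem 2 when $\sigma$ exchanges $u$ and $v$]
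Choose coordinates in which $\sigma:T(u,v)\to T(v,u)$ is the identity of $\BB$. The snapshots that meet $\{u,v\}$ correspond to the pairs $F,F'\in\FF_1$ with $|F|+|F'|=n$, where $F$ is the infected part of $T(v,u)$ and $F'$ that of $T(u,v)$. By Proposition 1-i and 1-ii, the likelihood of $s\in T(v,u)$ is
\[
w(F,F')\cdot|F|\prod_{t\in(u,s]}\frac{|F_t|}{n-|F_t|}.
\]
This also holds for $F=\emptyset$. The factor after $w(F,F')$ is increasing in $F$. For $s\in T(u,v)$ the symmetric formula holds, with that factor evaluated at $F'$. The score vectors of $x$ and $x'$ thus have the two forms compared in Lemma 6, with $N=n$.
\end{proof}

(3) Slides with $\sigma(u)\neq v$

\begin{proof}[Proof of Theorem 2 in the remaining case]
At $u$, call $T(u,\sigma(u))$ the {\it private} branch, and call the $\delta-2$ branches other than this one and $T(u,v)$ {\it shared}. At $v$, call $T(v,\sigma^{-1}(v))$ private, and call the $\delta-2$ branches other than this one and $T(v,u)$ shared. Then $\sigma$ carries the shared branches at $v$ onto those at $u$, and the private branch at $v$ onto $T(u,v)$. Choose coordinates on the branches at $u$, and transfer them to the branches at $v$ by $\sigma^{-1}$.

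Write $A,F$ for the infected parts of the private and shared branches at $u$, and $B,F'$ for those at $v$. For $i\notin J$, let $\Phi_i(A,F)=\pi_iL_{x_i}$, computed with center $u$. For $i\in J$, let $\Psi_i(F',B)=\pi_iL_{x_i}$, computed with center $v$. Set the remaining coordinates to zero. Both maps are increasing in each argument.

For $x'$, the snapshots containing $u$ contribute
\[
W'=\sum_{|A|+|F|+|B|=n-1}w(A,F,B)\,h_m\big(\Phi(A,F)+\Psi(F,B)\big),
\]
where $B$ now stands for the infected part of $T(u,v)$. For $x$, the snapshots containing only $u$, or only $v$, out of the core contribute
\[
W_u=\sum_{|A|+|F|=n-1}w(A,F)\,h_m\big(\Phi(A,F)\big),\qquad
W_v=\sum_{|F|+|B|=n-1}w(F,B)\,h_m\big(\Psi(F,B)\big).
\]
Put $j(A,F)=n-1-|A|-|F|$. When both $u$ and $v$ are infected, $T(u,v)$ holds $j(A,F)$ infected nodes and $T(v,u)$ holds $j(F',B)$. By Proposition 1-i and 1-ii, these snapshots contribute
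\[
W_{uv}=\sum_{|A|+|F|+|F'|+|B|=n-2}w(A,F,F',B)\,h_m\!\left(\frac{\Phi(A,F)}{j(A,F)}+\frac{\Psi(F',B)}{j(F',B)}\right).
\]
We must show that $W_{uv}+W_u+W_v\geq W'$.

First, fix $A$ and $B$, and put $N=n-2-|A|-|B|$. On forests of size at most $N$, the two denominators are positive and decreasing. The first fraction is therefore increasing in $F$, and the second in $F'$. Lemma 6 gives
\begin{equation}\label{eq:mid}
W_{uv}\geq\sum_{|A|+|F|+|F'|+|B|=n-2}w(A,F,F',B)\,h_m\!\left(\frac{\Phi(A,F)}{j(A,F)}+\frac{\Psi(F,B)}{j(F,B)}\right).
\end{equation}

Second, we use the MAP list of $x'$ as a possibly suboptimal list in \eqref{eq:mid}. For $|A|+|F|+|B|\leq n-1$, let $\chi_i(A,F,B)$ be the indicator that $i$ is among the $m$ largest coordinates of $\Phi(A,F)+\Psi(F,B)$, with ties broken by index. Then
\begin{equation}\label{eq:list}
h_m(p)\geq\sum_i\chi_i(A,F,B)\,p_i\qquad\text{for all }p\in\mathbb{R}_+^k,
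\end{equation}
with equality at $p=\Phi(A,F)+\Psi(F,B)$. Enlarging $B$ can only raise coordinates in $J$, so $\chi_i$ is decreasing in $B$ for $i\notin J$. Likewise, $\chi_i$ is decreasing in $A$ for $i\in J$.

Apply \eqref{eq:list} to each term of \eqref{eq:mid}, to each term of $W_u$ with $B=\emptyset$, and to each term of $W_v$ with $A=\emptyset$. Expand $W'$ by the case of equality. Now fix $i\notin J$ and $A,F$, put $j=j(A,F)$, and compare the coefficients of $w(A,F)\Phi_i(A,F)$. In $W'$ the coefficient is
\[
\sum_{|B|=j}w(B)\chi_i(A,F,B).
\]
If $j=0$, the bound for $W_u$ supplies exactly this coefficient. If $j\geq1$, the bound for $W_{uv}$ supplies
\[
\frac1j\sum_{|F'|+|B|=j-1}w(F',B)\chi_i(A,F,B),
\]
which is at least as large by Lemma 7. For $i\in J$, the same argument, with $A$ and $B$ interchanged, compares the coefficients of $w(F,B)\Psi_i(F,B)$. Summing all these comparisons gives $W_{uv}+W_u+W_v\geq W'$.
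\end{proof}

\subsection{Proof of Theorem 3: General Expansions}

Any distance-reducing map between trees can be realized by identifying and contracting edges. The difficulty is that every intermediate tree must still fit inside $T$.

(1) Charts and their reduction

A {\it chart} for $(x,y)$ is a finite subtree $K$ of $T$ containing all the $x_i$, together with a map $f:K\to T$ such that $f(x_i)=y_i$ and adjacent nodes have equal or adjacent images. An edge is {\it collapsed} if its ends have the same image.

If $x\succeq y$, there is a chart from the hull of $x$ into the hull $H$ of $y$. This is the standard extension argument for trees. Start with $f(x_i)=y_i$, and add one node $z$ at a time. For the nodes $z'$ already treated, the balls in $H$ with centers $f(z')$ and radii $d(z,z')$ intersect pairwise. Pairwise intersecting subtrees of a finite tree have a common node, and we take one as $f(z)$.

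If $f$ is injective, it is an isomorphism onto a subtree, so an automorphism takes $x$ to $y$. If $f$ is not injective on a subtree, then two nodes of that subtree at distance one or two have the same image. Otherwise, each path in it would be mapped to a walk without pauses or backtracking, and such a walk in a tree has distinct ends.

For an edge $uv$ of $K$, write $K_v=K\cap T(u,v)$. Call a move $(u,v,\sigma)$ {\it compatible} with the chart if $\sigma(v)\in K\setminus K_v$ and
\begin{equation}\label{eq:comp}
f(\sigma(a))=f(a)\quad\text{whenever }a\in K_v\text{ and }\sigma(a)\in K\setminus K_v.
\end{equation}
In that case $K'=(K\setminus K_v)\cup\sigma(K_v)$ is a union of two intersecting subtrees. It is thus a subtree with fewer nodes than $K$, and each of its edges lies in one of the two parts. By \eqref{eq:comp}, the map $f$ on the first part and the map $f\circ\sigma^{-1}$ on the second combine into a chart for $(x',y)$, with the same image as before.

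By induction on $|K|$ and Theorem 2, it therefore suffices to find a compatible move whenever $f$ is not injective.

(2) Placements that surround no node

The spare branch is used in the following lemma, proved in Appendix C. An {\it embedding} is an isomorphism onto a subtree.

\begin{lemma}
Let $H$ be a finite tree with all degrees at most $\delta-1$. Let $K^\circ$ be a finite subtree of $\BB$ containing the root $z$. Suppose that $f:K^\circ\to H$ maps adjacent nodes to adjacent nodes, and distinct siblings to distinct nodes. Then there is an embedding $\iota:H\to\BB$ such that:\\
i) $\iota(f(a))=a$ if $a=z$, or if $a$ is a child of $z$ in $K^\circ$;\\
ii) $f(\iota(e))=e$ whenever $\iota(e)\in K^\circ$.
\end{lemma}

\begin{proof}[Proof of Theorem 3-i under (a)]
The hull $H$ of $y$ has degrees at most $\delta-1$. We work with charts into $H$, a property that compatible moves preserve. Root $T$ at a node outside $K$. Then the descendants of each node $t\in K$ form a copy of $\BB$; let $K_t$ be its intersection with $K$.

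Suppose that $f$ is not injective. Choose $t$ such that $f$ is not injective on $K_t$, but is injective on $K_c$ for every child $c$ of $t$ in $K$. Two nodes of $K_t$ at distance at most two have the same image, and they do not lie in the same $K_c$. So one of the following occurs in $K$, and we take the first that does.
\begin{enumerate}
\item Two children $z,v$ of $t$ have the same image. Put $u=t$.
\item A child $v$ of $t$ has $f(v)=f(t)$. Put $u=z=t$.
\item A child $u$ of $t$ has a child $v$ with $f(v)=f(t)$. Put $z=t$.
\end{enumerate}
In every case $v$ is a child of $u$, $f(v)=f(z)$, and $f$ is injective on $K_v$.

Put $K^\circ=K_z\setminus K_v$. No edge of $K^\circ$ is collapsed, and distinct siblings in it have distinct images. In case 1 this holds because $f$ is injective on $K_z$. In case 2 the children of $t$ have distinct images, so $tv$ is the only collapsed edge of $K_t$. In case 3 it holds because the first two cases fail.

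Apply Lemma 8 to $K^\circ$ inside the tree of descendants of $z$, and define $\sigma=\iota\circ f$ on $K_v$. This is an embedding with $\sigma(v)=z\in K\setminus K_v$. The descendants of $z$ in $K\setminus K_v$ are exactly the nodes of $K^\circ$, so Lemma 8-ii gives \eqref{eq:comp}.

It remains to extend $\sigma$ to a move. In case 2, any extension to an automorphism gives a slide. In case 1, $u\notin\sigma(K_v)$, because $u$ is the parent of $z$. In case 3, $u=\iota(f(u))$ by Lemma 8-i, and $f(u)\notin f(K_v)$ because $f$ is injective on $K_u$; so again $u\notin\sigma(K_v)$. In these two cases $z\neq v$ is a neighbor of $u$. We may therefore set $\sigma(u)=u$ and extend $\sigma$ to an automorphism, which gives a fold.
\end{proof}

(3) At most $\delta$ suspects

We first record how to {\it contract an edge}. Suppose that $uv$ is collapsed, and that at most $\delta$ other edges of $K$ meet it. Choose an automorphism $\sigma$ with $\sigma(v)=u$ that sends the neighbors of $v$ in $K_v$ to distinct neighbors of $u$ outside $K\setminus K_v$. The bound on the number of edges guarantees enough such neighbors. Then $\sigma(K_v)$ meets $K\setminus K_v$ only in $u$. The slide is compatible, and $K'$ is isomorphic to $K$ with $uv$ contracted.

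\begin{proof}[Proof of Theorem 3-i under (b)]
Before each step, restrict the chart to the hull of the current placement, so that every leaf of $K$ carries a suspect. If an edge is collapsed, then the other edges that meet it lead to disjoint nonempty groups of suspects. There are at most $k\leq\delta$ of them, and we contract the edge.

Otherwise, if $f$ is not injective, some node $u$ has two neighbors $z,v$ in $K$ with $f(z)=f(v)$. If $u$ has degree two in $K$ and carries no suspect, reset $f(u)=f(v)$. This gives a chart with a collapsed edge, and we proceed as above.

In the remaining case, some suspect lies outside $T(u,z)\cup T(u,v)$. Hence $z$ and $v$ together have at most $k-1\leq\delta-1$ neighbors in $K$ other than $u$. Choose $\sigma$ with $\sigma(u)=u$ and $\sigma(v)=z$ that sends the neighbors of $v$ in $K_v$ to distinct neighbors of $z$ outside $K$. Then $\sigma(K_v)$ meets $K\setminus K_v$ only in $z$, and the fold is compatible.
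\end{proof}

(4) Preserved distances to one node

\begin{proof}[Proof of Theorem 3-i under (c)]
Let $K$ be the union of the paths from $o$ to the $x_i$. Map the path to $x_i$ isometrically onto the path from $o'$ to $y_i$. The paths to $x_i$ and $x_j$ share
\[
\tfrac12\big(d(o,x_i)+d(o,x_j)-d(x_i,x_j)\big)
\]
edges, and those to $y_i$ and $y_j$ share at least as many. So this defines a chart $f$. With the domain rooted at $o$ and the target at $o'$, it sends children to children.

If $f$ is not injective, choose $t$ as in the proof under (a). Since $f$ preserves depth, two children $z,v$ of $t$ have the same image. The injective map $f|_{K_z}$ extends to an isomorphism $g$ from the descendants of $z$ onto those of $f(z)$, since both form copies of $\BB$. Put $\sigma=g^{-1}\circ f$ on $K_v$ and $\sigma(t)=t$. Any extension to an automorphism gives a compatible fold, and the new chart again sends children to children.
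\end{proof}

(5) The converse

\begin{proof}[Proof of Theorem 3-ii]
Suppose that $d(x_i,x_j)<d(y_i,y_j)$. Take $\pi_i=\pi_j=1/2$ and $n=d(y_i,y_j)$. No snapshot contains both $y_i$ and $y_j$, so $\PP_1(y)=1$. Some snapshot contains both $x_i$ and $x_j$, and it has positive likelihood under both. So $\PP_1(x)<1$.
\end{proof}

\subsection{Proof of Theorem 4: Surrounded Nodes}

\begin{proof}[Proof of Theorem 4-i]
Regard $T$ as a subtree of the $\delta'$-regular tree $T'$. In $T'$, the placement $y$ surrounds no node, so Theorem 3 compares it with $x$ at size $n'$. It remains to show that, for an unknown source in $T$, a snapshot of size $n$ in $T$ can be simulated from one of size $n'$ in $T'$.

Suppose that $j$ nodes inside $T$ and $l$ nodes outside it are infected. The next node is uniform among $\delta'+(j+l-1)(\delta'-2)$ candidates, of which $\delta+(j-1)(\delta-2)$ lie in $T$. These numbers depend only on $j$ and $l$. The sequence of nodes infected inside $T$ is therefore an SI process on $T$, independent of the pattern of inside and outside steps.

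Intersect the observed snapshot with $T$. This gives the first $M$ nodes of that process, where $M\leq n'\leq n$ is determined by the pattern. Continuing the growth in $T$ for $n-M$ steps requires no knowledge of the source, and produces a snapshot with the required law.
\end{proof}

\begin{proof}[Proof of Theorem 4-ii]
In the hull of $y$, replace each surrounded node by two adjacent nodes, which inherit $\lceil\delta/2\rceil$ and $\lfloor\delta/2\rfloor$ of its edges. Put its suspects, if any, at the first of them. Since $\lceil\delta/2\rceil+1\leq\delta-1$ for $\delta\geq4$, the new tree has degrees at most $\delta-1$. Embed it in $T$, and call the resulting placement $y^+$.

For $i\neq j$, we have $d(y_i^+,y_j^+)\leq d(y_i,y_j)+\nu_{ij}$. So $x\succeq y^+$, and $\PP_m(x)\geq\PP_m(y^+)$ by Theorem 3. Collapsing the new edges defines a chart for $(y^+,y)$. These edges are pairwise disjoint, and each meets exactly $\delta$ other edges. They can thus be contracted one at a time by slides, as in Section III-D. Theorem 2 gives $\PP_m(y^+)\geq\PP_m(y)$.
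\end{proof}

\subsection{Proof of Corollary 5: Other Measures}

All three parts follow because the comparison holds for every prior. By homogeneity, it then holds for every nonnegative weight vector $\pi$ in \eqref{eq:Pm}.

\begin{proof}[Proof of Corollary 5]
i) Let $\mathcal{C}\subseteq[0,1]^k$ be the set of vectors of conditional detection probabilities achieved by randomized estimators for $x$. It is compact and convex. If $c^y$ is achieved for $y$, then $\max_{c\in\mathcal{C}}\sum_i\pi_i(c_i-c_i^y)\geq0$ for every prior. By the minimax theorem, some $c\in\mathcal{C}$ has $c_i\geq c_i^y$ for all $i$.

ii) Switch the snapshots from the model with $y$ to the model with $x$, one at a time. In each step, fix the values of the other snapshots, and absorb their likelihoods into the weights $\pi_i$. Apply the comparison for one snapshot, and sum over the fixed values.

iii) We use the max-stability of the Fr\'echet law. For $r>1$, let $Z_1,\ldots,Z_k$ be independent with $\PP(Z_i\leq t)=\exp(-t^{-r})$ for $t>0$. Then $\max_iZ_ip_i$ has the law of $\|p\|_rZ_1$, and $Z_1$ has a finite mean. Apply the comparison with $m=1$ and weights $\pi_iZ_i$, and take expectations:
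\[
\sum_G\|p^x(G)\|_r\geq\sum_G\|p^y(G)\|_r.
\]
Both sides are finite sums that equal one at $r=1$. Their right derivatives there are thus ordered in the same way. The derivative of $\|p\|_r$ at $r=1$ is $\sum_ip_i\ln(p_i/\|p\|_1)$. Its sum over $G$ is minus the conditional entropy of the culprit given the snapshot, which proves the claim.
\end{proof}

\section{Numerical Examples}

The following exact values illustrate both the theorems and their limits. Take $\delta=3$, $n=4$, $m=1$ and three equally likely suspects. A snapshot is a path or a star. By \eqref{eq:lik}, $60\,\PP(G|s)$ takes the values $1,3,3,1$ along a path; on a star it is $6$ at the center and $2$ at each leaf. For nodes $s,s'$ at distance $1$, $2$ or $3$, the sum $60\sum_G\min\{\PP(G|s),\PP(G|s')\}$ is accordingly $24$, $6$ or $1$. Inclusion and exclusion then gives Table II.

\begin{table}[ht]
\centering
\caption{Three Equally Likely Suspects, $\delta=3$, $n=4$}
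\begin{tabular}{|c|c|c|c|c|}\hline
Distances $(d_{13},d_{23},d_{12})$ & $(1,1,2)$ & $(1,2,3)$ & $(2,2,2)$ & $(2,2,4)$\\ \hline
$180\,\PP_1$ & $132$ & $150$ & $164$ & $168$\\ \hline
\end{tabular}
\end{table}

Let $y$ and $x$ be the placements in the last two columns. The expansion from $y$ to $x$ raises the detection probability, in agreement with Theorem 3. Nevertheless, with ties broken uniformly, the MAP estimator catches suspect 3 with probability $164/180$ under $y$, and only $162/180$ under $x$.

Now suppose that the only task is to decide whether suspect 3 is the culprit. The optimal error is $\sum_G\min\{p_3(G),p_1(G)+p_2(G)\}$, which equals $10/180$ under $y$ and $12/180$ under $x$. The difference comes from the one star that contains all three suspects of $y$. So no processing of the snapshot for $x$ reproduces the snapshot for $y$, and Theorem 3 is not a data processing inequality.

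Finally, some hypothesis is needed for the factorization in Theorem 3. For $\delta=3$ and $k=4$, there are placements $x\succeq y$ whose distances $(d_{12},d_{23},d_{34},d_{13},d_{24},d_{14})$ are
\[
(3,3,3,4,4,5)\quad\text{and}\quad(3,3,3,2,2,3).
\]
Parity and the four-point condition for tree metrics leave only two distance vectors strictly between them, namely $(3,3,3,2,4,3)$ and $(3,3,3,4,2,3)$. Both need a node of degree four. A single move from $x$ to $y$ would have to move $\{1,2\}$ or $\{3,4\}$. A slide would change the parity of $d_{23}$. A fold shortens all or none of the distances from a given unmoved suspect to the moved ones, which fails for suspects 2 and 3. Hence no sequence of moves turns $x$ into $y$. This limits the method, but we know of no counterexample to the inequality.

\section{Conclusion}

We have compared rumor source detection problems on regular trees through the pairwise distances of their suspects. For every prior, list size and snapshot size, an expansion cannot hurt the MAP estimator if the original placement surrounds no node, or if there are at most $\delta$ suspects. If the node degree also grows by one, this holds for all placements. We conjecture that $x\succeq y$ implies $\PP_m(x)\geq\PP_m(y)$ on the same tree without any further condition. We have not proved this, and the last example shows that folds and slides alone cannot.

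\appendices

\section{Proof of Lemma 6}

\begin{proof}[Proof of Lemma 6]
For $p\in\mathbb{R}_+^k$,
\[
h_m(p)=\int_0^\infty\min\big\{m,\ \#\{i:p_i>\theta\}\big\}\,d\theta.
\]
Fix $\theta>0$. Let $a(F)$ and $b(F)$ be the numbers of coordinates of $\Phi(F)$ and $\Psi(F)$ that exceed $\theta$. Both are increasing. Since $\Phi$ and $\Psi$ have disjoint supports, it suffices to prove the lemma with $\min\{m,a(F)+b(F')\}$ on the left and $\min\{m,a(F)+b(F)\}$ on the right.

For nonnegative integers $a$ and $b$,
\[
\min\{m,a+b\}=\min\{m,a\}+\min\{m,b\}-\sum_{l=1}^m\mathbf{1}\{a\geq l\}\,\mathbf{1}\{b\geq m+1-l\}.
\]
The first two terms contribute equally to both sides, because the weight and the range of summation are symmetric in $F$ and $F'$.

For each $l$, apply \eqref{eq:qFKG} with $\mu=w$, $g_1=\mathbf{1}\{a\geq l\}$ and $g_2=\mathbf{1}\{b\geq m+1-l\}$. As the finite lattice, take the forests contained in the first $N$ levels; it includes every forest of size at most $N$. Extend $g_1$ and $g_2$ to it by taking the maximum over subforests of size at most $N$, which keeps them increasing. The condition on $\mu$ is Proposition 1-iii. By \eqref{eq:qFKG}, each subtracted term is at most as large on the left as on the right. Integrating over $\theta$ completes the proof.
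\end{proof}

\section{Proof of Lemma 7}

\begin{proof}[Proof of Lemma 7]
Grow forests $B_0\subset B_1\subset\cdots$ in $\BB$. Start with $B_0=\emptyset$, add the root, and then repeatedly add a uniform node among those adjacent to the current set. The number of choices depends only on the current size. A forest $B$ of size $l$ arises from $l!\,w(B)$ orderings, by the same count that gives \eqref{eq:lik}. Hence $\PP(B_l=B)=w(B)/c_l$, where $c_l=\sum_{|B|=l}w(B)$.

Since $\chi$ is decreasing, the means $\bar\chi_l=\mathbf{E}\,\chi(B_l)$ satisfy $\bar\chi_l\geq\bar\chi_j$ for $l\leq j$. Fix $F'$ and sum over $B$ of size $j-1-|F'|$. This shows that the left side of the lemma is at least
\[
\bar\chi_j\cdot\frac1j\sum_{|F'|+|B|=j-1}w(F',B).
\]
The pairs $(F',B)$ are the members of $\FF_{\delta-1}$ of size $j-1$. By Proposition 1-ii, the last expression equals $\bar\chi_jc_j$, which is the right side.
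\end{proof}

\section{Proof of Lemma 8}

\begin{proof}[Proof of Lemma 8]
Root $H$ at $f(z)$, and put $\iota(f(z))=z$. We define $\iota$ recursively, sending the children of each node $e$ injectively to children of $\iota(e)$, and maintaining property ii).

If $\iota(e)\notin K^\circ$, then no descendant of $\iota(e)$ lies in $K^\circ$. Any injection will do, and one exists because $e$ has at most $\delta-1$ children.

If $\iota(e)\in K^\circ$, then $f(\iota(e))=e$. Let $\iota(e)$ have $l$ children in $K^\circ$. The map $f$ sends them to $l$ distinct neighbors of $e$, one of which may be the parent of $e$. Send each child of $e$ among these neighbors back to the child of $\iota(e)$ that it came from. Since $e$ has at most $\delta-1$ neighbors, at most $\delta-1-l$ of its children remain. The node $\iota(e)$ has exactly $\delta-1-l$ children outside $K^\circ$, and we send the remaining children of $e$ injectively to these.

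This preserves ii), and the first step of the recursion gives i).
\end{proof}

\end{document}
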